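\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DB}{\mathbf{D}}
\newcommand{\DH}{\widehat{\mathbf{D}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tight}{\texttt{TightSVMs}}

\title{The Error-Correction Radius of Large-Margin Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of the labels of a data set, separable with margin $\gamma$, after an adversary has replaced some of its examples. Let $\Delta$ be the number of replacements needed to reach a contradicting data set with margin $\eps\gamma$. At $\Delta/2$ errors the two cannot be told apart. We prove that a deterministic polynomial-time algorithm, which repeatedly reweights the hinge loss, corrects any fraction of $\Delta$ below $(1-\eps)/2$. This holds for every data set and every part of a data set, with no distributional assumption and no loss that depends on the dimension or the margin. The constant is the exact computational threshold: under the Unique Games Conjecture, the same guarantee for any larger fraction is NP-hard. When $\Delta$ is a constant fraction of the data, one random subsample of logarithmic size is enough to recover every label, again independently of dimension and margin.
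\end{abstract}

\section{Introduction}

A small fraction of adversarial labels makes it intractable to learn a halfspace, even approximately \cite{GR09,Dan16}. Algorithms for large-margin data are either exponential in the inverse margin \cite{BS00,SSS11} or tolerate a noise rate that vanishes with the margin \cite{LS11}. Stronger guarantees rest on assumptions about the distribution of the features \cite{ABL17,Tal20,Shen24}.

Laxman, Mittal and Venkatesan \cite{LMV13} proposed viewing the problem as one of \emph{error-correction}. A separable data set is redundant, as a codeword is, so one may hope to undo the corruption completely. They aimed to do this efficiently, for worst-case errors, and from subsamples of logarithmic size. Their measure of redundancy turns out to be too weak for exact recovery (Section~\ref{sec:problem}). This leaves the question behind their paper open: how many errors in a given data set can be corrected efficiently?

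We answer it in terms of the \emph{distance} $\Delta_\eps$ of the data set. This is the number of examples that must be replaced to reverse some label while keeping an $\eps$-fraction of the margin. Our main result is that any fraction of $\Delta_\eps$ below $(1-\eps)/2$ can be corrected in polynomial time (Theorem~\ref{thm:main}). The adversary may alter features as well as labels. If only part of the data has large distance, then that part is recovered. We then show that this guarantee is hard to achieve for any larger fraction (Theorem~\ref{thm:hard}). Thus exact recovery is easy whenever it is possible with some slack in the margin, and $(1-\eps)/2$ is precisely what that slack buys.

The algorithm, which we call \tight, maintains a convex set of plausible classifiers. It divides the hinge loss of each example by the largest loss that a plausible classifier incurs on it. It then discards the classifiers whose reweighted loss exceeds the error budget, and repeats. It may also be run on a subsample. For $\ell$ examples with distance $\rho\ell$, a sample of size $O(\rho^{-2}\log\ell)$ suffices at nearly the same error rate (Theorem~\ref{thm:sub}). Standard generalization bounds would require a size that grows with the dimension or with $1/\gamma^2$.

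{\bf Related Work:} The closest guarantee is that of Talwar \cite{Tal20} for hinge-loss minimization. He assumes that, in every direction, most examples lie in a thin ``pancake'' holding a $\rho$-fraction of the data. He then tolerates arbitrary outliers at a rate of order $\rho\gamma$. When his condition holds for all examples, Theorem~\ref{thm:main} raises the rate to $\rho/3$. Shen \cite{Shen24} reaches a constant rate by a different reweighting, for log-concave mixtures whose second moment is $O(\gamma^2)$ in every direction. Both papers also cover approximate recovery in regimes where exact recovery is impossible, which we do not. Recent work on optimal robust learning \cite{Bla26,KSTV26} brings the error down to the noise rate, which is the limit when nothing is assumed about distance. Balcan, Blum, Hanneke and Sharma \cite{BBHS22} characterize the labels that remain determined under poisoning, and Lemma~\ref{lem:half} is a margin version of their lower bound. Their algorithms need an oracle for empirical risk minimization or a log-concave distribution. Seeking efficient algorithms on instances with a robustly unique answer is in the spirit of Bilu and Linial \cite{BL12}.

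The update in \tight\ is not new. Integer programmers know it as iterated strengthening of ``big-$M$'' coefficients, and use it to speed up branch-and-bound. See Qiu et al.\ \cite{QADW14} for covering programs with violations, and \cite{BBF16,BMR20} for ramp-loss SVMs. Xie and Ahmed \cite{XA20} give a bicriteria approximation for covering constraints, where the violation of each constraint is bounded in advance. Our contribution is to prove that the iteration alone, without branching, is an optimal decoder.

\section{Error correction and the distance of a data set}
\label{sec:problem}

Let $\DB=\{(x_i,y_i):i=1,\ldots,\ell\}$, with $x_i$ in the unit ball of $\mathbb{R}^d$ and $y_i\in\{-1,+1\}$. Repetitions are allowed. We call $z_i=y_ix_i$ the \emph{signed point} of example $i$. Classifiers are homogeneous, and a bias can be absorbed into a feature. Fix $0<\gamma\le1$ and let
\[
\FF=\{w:\|w\|\le 1/\gamma\}.
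\]
We assume that $\DB$ is \emph{$\gamma$-separable}: some $w^\ast\in\FF$ has $\ip{w^\ast}{z_i}\ge1$ for all $i$.

The adversary replaces at most $k$ examples by arbitrary labeled points of the unit ball, producing $\DH$. A label flip is one kind of replacement. A \emph{decoder} receives $\DH$, $\gamma$ and the bound $k$, and returns a classifier. It \emph{recovers} a sub-collection $\DB_0\subseteq\DB$ if this classifier is correct on every example of $\DB_0$, including those that were replaced.

In \cite{LMV13}, a data set is called regular if SVMs trained on small random subsets have small error on it, and exact recovery is claimed for regular separable data. This cannot hold in general. Take many copies of $(e_1,+1)$ and $(-e_1,-1)$, and one copy of $e_2$ with either label. Both data sets have margin $1/\sqrt2$, so both are regular with parameters independent of $\ell$. Yet they are one flip apart.\footnote{The argument in \cite{LMV13} bounds the error probability of a voter on average over the points. A majority vote needs it to be below $1/2$ at each point.} As in coding theory, what matters is a minimum distance.

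\begin{definition}[Distance]
Let $0<\eps<1$ and let $\DB_0\subseteq\DB$ be nonempty. A \emph{rival} for $\DB_0$ is a $w\in\FF$ with $\ip{w}{z_i}\le-\eps$ for some example $i$ of $\DB_0$. The \emph{distance} $\Delta_\eps(\DB_0)$ is the minimum, over all rivals $w$, of the number of examples $j$ of $\DB_0$ with $\ip{w}{z_j}<\eps$.
\end{definition}

\begin{lemma}[Half the Distance]
\label{lem:half}
$\Delta_\eps(\DB)$ is the least number of replacements that turn $\DB$ into an $\eps\gamma$-separable data set $\DB'$ containing some point of $\DB$ with the opposite label. For a nearest such $\DB'$, no decoder recovers both $\DB$ and $\DB'$ from $\lceil\Delta_\eps(\DB)/2\rceil$ errors.
\end{lemma}

\begin{proof}
Given a rival $w$ with $\ip{w}{z_i}\le-\eps$, replace every example having $\ip{w}{z_j}<\eps$ by $(x_i,-y_i)$. The result is separated by $w/\eps$. Conversely, if $w'$ witnesses the $\eps\gamma$-separability of such a $\DB'$, then $\eps w'$ is a rival, and it falls below $\eps$ only on replaced examples. Making half of the replacements gives a common corruption of $\DB$ and $\DB'$.
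\end{proof}

One isolated example can make $\Delta_\eps(\DB)$ equal to $1$, which is why we allow sub-collections. A union of sub-collections of distance at least $\Delta$ again has distance at least $\Delta$. So if there is any such sub-collection, there is a largest one. Our decoder recovers it without being told what it is.

Suppose that for every unit vector $v$ and every $i$, at least $\rho\ell$ indices $j$ satisfy $|\ip{v}{z_j-z_i}|<2\eps\gamma$. Taking $v$ along a rival shows that $\Delta_\eps(\DB)\ge\rho\ell$. The pancake condition of \cite{Tal20}, when it has no exceptional points, gives this with $\eps=0.3$. Large samples from a fixed $\gamma$-separable distribution also have linear distance almost surely, because the support of $z$ is covered by finitely many balls of radius $\eps\gamma/2$ and positive mass. In that case $\rho$ depends on the distribution and can be very small in high dimension.

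\section{The \tight\ algorithm}

Algorithm~\ref{alg} gives the procedure. We write $n$ for the size of its input, since we will also run it on subsamples, and $(a)_+$ for $\max\{a,0\}$. For a set $K_t$ of classifiers, define the \emph{worst slack} of a signed point $z$ by
\[
U_t(z)=\max\Big\{1,\ \max_{w\in K_t}\big(1-\ip{w}{z}\big)\Big\}.
\]

\begin{algorithm}[t]
\caption{[\tight] Iterated tightening of the hinge loss}
\label{alg}
\begin{algorithmic}
\REQUIRE Signed points $\widehat z_1,\ldots,\widehat z_n$; margin $\gamma$; error budget $k$; accuracy $\delta\in(0,1)$
\ENSURE A classifier $\Psi$
\STATE $K_0\leftarrow\FF$ and $T\leftarrow\lceil\delta^{-1}\ln(2/\gamma^2)\rceil$
\FOR{$t=1$ to $T$}
\STATE $M_j\leftarrow U_{t-1}(\widehat z_j)$ for $j=1,\ldots,n$
\STATE $K_t\leftarrow\{w\in\FF:L_t(w)\le k\}$, where $L_t(w)=\sum_{j}(1-\ip{w}{\widehat z_j})_+/M_j$
\ENDFOR
\STATE Output $\Psi$, where $\Psi(x)$ is a label $y$ that minimizes $U_T(yx)$
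\end{algorithmic}
\end{algorithm}

Each $K_t$ is a sublevel set of a weighted SVM objective, so each worst slack is the value of one convex program. Appendix~\ref{app:precision} shows that approximate values suffice. The algorithm does not use $\eps$, so its guarantee holds for all $\eps$ at once.

\subsection{Error correction analysis}
\label{sec:analysis}

Fix $\eps\in(0,1)$ and put $\kappa=(1-\eps)/(1+\eps)$. We work in a setting general enough to cover subsampling. Let $w^\ast\in\FF$, and let $Z$ be a finite nonempty set of signed points, each with $m_z:=\ip{w^\ast}{z}\ge1$. Call an input position $j$ \emph{good} if $\widehat z_j\in Z$. Assume, for some $N>0$:
\begin{itemize}
\item[(H1)] At most $k$ positions have $\ip{w^\ast}{\widehat z_j}<1$.
\item[(H2)] If $w\in\FF$ has $\ip{w}{z}\le-\eps$ for some $z\in Z$, then at least $N$ good positions have $\ip{w}{\widehat z_j}<\eps$.
\item[(H3)] $k\le(1-\delta)\kappa N$.
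\end{itemize}

First, $w^\ast$ is never discarded. If $w^\ast\in K_{t-1}$, then every term of $L_t(w^\ast)$ is at most $1$, and by (H1) at most $k$ terms are nonzero. Hence $w^\ast\in K_t$ for all $t$.

Next we need a measure of how wrong a classifier is. The margins $m_z$ range from $1$ to $1/\gamma$, and we avoid losing a factor of $\gamma$ by measuring each point on the scale of its own margin. Define the \emph{excess} of $w$ and the \emph{allowance} of $z$ by
\[
e(w)=\max_{z\in Z}\frac{-\eps-\ip{w}{z}}{m_z+\eps},
\qquad
A_z(e)=1+\eps+e\,(m_z+\eps).
\]
Thus $e(w)<0$ exactly when $\ip{w}{z}>-\eps$ on all of $Z$. By definition,
\begin{equation}
1-\ip{w}{z}\le A_z(e(w))\qquad\text{for all }z\in Z.
\label{eq:upper}
\end{equation}

The key observation is that (\ref{eq:upper}) is tight within a factor $\kappa$ at many positions. Let $w\in\FF$ have $e=e(w)\ge0$. The classifier $w'=(w+ew^\ast)/(1+e)$ lies in $\FF$. At a point $z$ attaining the maximum in $e(w)$, it has $\ip{w'}{z}=-\eps$. By (H2), at least $N$ good positions carry a point $z$ with $\ip{w'}{z}<\eps$, that is, with $\ip{w}{z}<\eps(1+e)-em_z$. Since $m_z\ge1$ gives $m_z-\eps\ge\kappa(m_z+\eps)$, each of these points satisfies
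\begin{equation}
1-\ip{w}{z}>1-\eps+e\,(m_z-\eps)\ge\kappa A_z(e).
\label{eq:lower}
\end{equation}

Now suppose that $E\ge0$ bounds the excess on $K_{t-1}$. By (\ref{eq:upper}) and $A_z(E)\ge1$, round $t$ sets $M_j\le A_{\widehat z_j}(E)$ at every good position. Consider any $w\in\FF$ whose excess $e$ satisfies both $e\ge0$ and $e+\gamma\ge(1-\delta)(E+\gamma)$. Using $\gamma m_z\le1$ and $\gamma\le1$,
\[
A_z(e)-(1-\delta)A_z(E)\ \ge\ \delta(1+\eps)-\delta\gamma(m_z+\eps)\ \ge\ 0 .
\]
So each position supplied by (\ref{eq:lower}) contributes more than $(1-\delta)\kappa$ to $L_t(w)$. By (H3), $L_t(w)>k$ and $w$ is discarded. Every $w\in K_t$ therefore has
\[
e(w)<\max\{0,\ (1-\delta)(E+\gamma)-\gamma\}.
\]
On $K_0$ we have $e(w)<1/\gamma\le2/\gamma-\gamma$. By induction, $e(w)<\max\{0,\,2(1-\delta)^t/\gamma-\gamma\}$ on $K_t$, and this bound is $0$ at $t=T$.

Consequently $U_T(z)<1+\eps$ for every $z\in Z$. On the other hand $U_T(-z)\ge2$, because $w^\ast\in K_T$. We have proved the following.

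\begin{lemma}[Tightening]
\label{lem:tight}
Under (H1)--(H3), the output of \tight\ satisfies $\Psi(x)=y$ whenever $yx\in Z$.
\end{lemma}

To apply the lemma to $\DH$, let $Z$ be the set of signed points of $\DB_0$, and write $\Delta=\Delta_\eps(\DB_0)$. Then (H1) holds, and (H2) holds with $N=\Delta-k$. If $k\le(1-\delta)(1-\eps)\Delta/2$, then $N\ge(1+\eps)\Delta/2$. Hence $\kappa N\ge(1-\eps)\Delta/2$, which gives (H3). This proves our main theorem.

\begin{theorem}[Error-correction]
\label{thm:main}
Let $\DB$ be $\gamma$-separable, and let $\DH$ differ from it in at most $k$ examples. Then \tight, run on $\DH$, recovers every $\DB_0\subseteq\DB$ for which
\[
k\ \le\ (1-\delta)\,\frac{1-\eps}{2}\,\Delta_\eps(\DB_0)\qquad\text{for some }\eps\in(0,1).
\]
It uses $O(\delta^{-1}\log(2/\gamma))$ rounds and runs in time polynomial in the input length and $1/\delta$.
\end{theorem}

The analysis uses only that $\FF$ is convex and compact and that scores are bounded by $1/\gamma$. It therefore applies equally to kernel classifiers and to $\ell_1$-bounded ensembles. The output also comes with a certificate. If $U_T(yx)<2$, then no $\gamma$-separable data set within $k$ replacements of $\DH$ contains $(x,-y)$, since its separator would lie in $K_T$. Every label covered by the theorem is certified in this way.

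\subsection{Sufficiency of log-size subsamples}
\label{sec:sub}

To decode from a subsample, we need (H2) to survive sampling for all rivals at once. A union bound over a cover of $\FF$ would cost a factor of $d$ or $1/\gamma^2$. The next lemma shows that the distance itself limits the number of ways to be a rival.

\begin{lemma}[Few Witnesses]
\label{lem:witness}
Let $\Delta_\eps(\DB_0)\ge\rho\ell$ and $0<\delta\le(1-\eps)/9$. There is a family $\WW$ of sets of examples of $\DB_0$, each of size at least $(1-\delta)\rho\ell$, with
\[
\ln|\WW|=O\big(\delta^{-4}\rho^{-1}\ln(\ell/\delta)\big),
\]
such that every rival $w$ satisfies $\ip{w}{z_j}\le\eps+4\delta$ throughout some member of $\WW$.
\end{lemma}

The idea is that a direction which strongly affects one example must affect about $\rho\ell$ of them. The examples near the margin therefore have only about $1/\rho$ significant directions, and a few of them describe the rest. Appendix~\ref{app:witness} contains the proof.

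Put $\eps'=\eps+5\delta$ and $\eta=(1-\eps-9\delta)\rho/2$, and suppose that at most $\eta\ell$ examples were replaced. Draw $s$ examples from $\DH$, independently and uniformly. The unreplaced part of each member of $\WW$ has probability at least $(1-\delta)\rho-\eta$. By Chernoff bounds, except with probability $(|\WW|+1)\exp(-\delta^2\rho s/3)$, both of the following hold:
\begin{itemize}
\item At most $k:=(\eta+\delta\rho)s=(1-\eps-7\delta)\rho s/2$ draws are replaced examples.
\item The unreplaced part of each member of $\WW$ receives at least $N:=(\rho-\eta-2\delta\rho)s=(1+\eps')\rho s/2$ draws.
\end{itemize}
These give (H1) and (H2) with $\eps'$ in place of $\eps$, where $Z$ still consists of \emph{all} signed points of $\DB_0$. Condition (H3) becomes $1-\eps-7\delta\le(1-\delta)(1-\eps')$, which is true. Lemma~\ref{lem:tight} now yields the following.

\begin{theorem}[Subsampled Error-correction]
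\label{thm:sub}
There is an absolute constant $C$ with the following property. Let $\DB$ be $\gamma$-separable, let $\DB_0\subseteq\DB$ have $\Delta_\eps(\DB_0)\ge\rho\ell$, and let $0<\delta\le(1-\eps)/9$. Suppose that at most a fraction $(1-\eps-9\delta)\rho/2$ of the examples is replaced. Run \tight\ on
\[
s\ \ge\ C\,\delta^{-6}\rho^{-2}\ln(\ell/\delta)
\]
independent uniform draws from $\DH$, with budget $(1-\eps-7\delta)\rho s/2$. With probability at least $1-1/\ell$, it recovers $\DB_0$.
\end{theorem}

For constant $\rho$, this is the kind of guarantee sought in \cite{LMV13}: a constant fraction of worst-case errors is corrected perfectly from $O(\log\ell)$ examples.

\section{Limits of error correction}
\label{sec:limits}

An ordinary SVM falls short of Theorem~\ref{thm:main} by a factor of order $\gamma$. Take $(1-2\gamma)\ell/2$ copies of each of the signed points $(\gamma,\pm\sqrt{1-\gamma^2})$, and $2\gamma\ell$ copies of $(1,0)$. Every rival is negative on one of the first two points, so $\Delta_\eps\ge(1-2\gamma)\ell/2$ for all $\eps$. For small $\gamma$, \tight\ thus corrects nearly $\ell/4$ errors. Now flip only the last $2\gamma\ell$ labels. With hinge or squared hinge loss and any positive $\ell_2$ penalty, the SVM objective is strictly convex and even in $w_2$. Its derivative in $w_1$ at the origin is positive. Its minimizer therefore has $w_2=0$ and $w_1<0$, and gets every label wrong.

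We next ask whether any efficient method can do better than \tight. Call a decoder an \emph{$\alpha$-decoder} if it recovers every $\DB_0\subseteq\DB$ with $k\le\alpha\Delta_\eps(\DB_0)$. Theorem~\ref{thm:main} gives a polynomial-time $\alpha$-decoder for each $\alpha<(1-\eps)/2$.

\begin{theorem}[Optimality of the Radius]
\label{thm:hard}
Fix $\eps\in(0,1)$, and assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. There is no polynomial-time $\alpha$-decoder in any of the following cases:
\begin{itemize}
\item[(a)] $\alpha>(1-\eps)/2$;
\item[(b)] $\alpha>(1-\eps)/(1+\eps)$, even if all errors are label flips;
\item[(c)] $\alpha>2(1-\eps)/(3+\eps^2)$, even if recovery is required only for $\DB_0=\DB$.
\end{itemize}
Assuming only $\mathrm{P}\ne\mathrm{NP}$, there is none for $\alpha>(1-\eps)/(2\eps)$.
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} for every $\eps$.\footnote{A proof of the conjecture has been announced \cite{OAI26}. We keep it as an explicit hypothesis.} The other three bounds match it up to a factor that tends to $1$ as $\eps\to1$. In particular, the slack in the margin cannot be removed, even for label flips. The reduction builds a data set in which the two labels of one point correspond to two hypergraphs, and the correct label tells which of them has a small vertex cover. Appendix~\ref{app:hard} contains the proof.

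\section{Conclusions}

Large-margin data can be decoded in polynomial time up to any fraction below $(1-\eps)/2$ of its distance. When the distance is linear, a logarithmic subsample suffices. Under the Unique Games Conjecture, no larger fraction is efficiently achievable in general. For label flips alone, and for data sets that have large distance as a whole, the threshold is determined only up to the gaps in Theorem~\ref{thm:hard}(b,c). We also leave open the best dependence on $\rho$ in Theorem~\ref{thm:sub}. We have not evaluated the algorithm experimentally.

\appendix

\section{Finite precision}
\label{app:precision}

With no errors there is nothing to correct, so assume $k\ge1$. Put $\tau=\delta/(4n)$. Let $K_t^+$ and $U_t^+$ be defined like $K_t$ and $U_t$, with the same weights but with budget $k+\tau$. We claim that a number $\widetilde U_t(z)$ with
\[
U_t(z)\le\widetilde U_t(z)\le(1+\tau)U_t^+(z)
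\]
can be computed in polynomial time. Take $L_0=0$, and for $b\ge1$ let
\[
\phi(b)=\min_{w\in\FF}\max\{L_t(w)-k,\ b-1+\ip{w}{z}\}.
\]
This is the minimum of a Lipschitz convex function over a ball, so the ellipsoid method \cite{GLS88} approximates it within $\tau/8$ in polynomial time. We thereby learn either that $\phi(b)>0$, in which case $U_t(z)\le b$, or that $\phi(b)\le\tau/4$, in which case $U_t^+(z)\ge b-\tau/4$. Bisect $[1,1+1/\gamma]$ down to width $\tau/2$ and return the upper end. This proves the claim.

Use these values as weights and in the output rule, and double $T$. Since they are upper bounds, $w^\ast$ stays in every $K_t$. Repeat the induction of Section~\ref{sec:analysis} on the sets $K_t^+$, with $\delta/2$ in place of $\delta$. A classifier that should be discarded has loss greater than $(1-\delta/2)\kappa N/(1+\tau)$. This is at least $k+\tau$, by (H3) and $(1+\tau)^2(1-\delta)\le1-\delta/2$. Finally, $\tau<1/n\le\kappa$, so $\widetilde U_T(z)<(1+\tau)(1+\eps)<2\le\widetilde U_T(-z)$ for all $z\in Z$.

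\section{Proof that few witnesses suffice (Lemma~\ref{lem:witness})}
\label{app:witness}

All indices range over $\DB_0$. Fix a rival $w$ and put $R=6\gamma/\delta$. We construct a suitable set $W'$ for $w$, and then count the sets that can arise.

\paragraph{A reference classifier.}
Move along the segment from $w^\ast$ to $w$. Let $w^\circ$ be the first point at which
\[
W=\{j:\ip{w^\circ}{z_j}\le\eps+2\delta\}
\]
has at least $(1-\delta)\rho\ell$ elements. This condition is closed, holds at $w$ and fails at $w^\ast$, so $w^\circ$ exists and differs from $w^\ast$. By minimality, fewer than $(1-\delta)\rho\ell$ indices satisfy the strict inequality $\ip{w^\circ}{z_j}<\eps+2\delta$. In particular $w^\circ$ is not a rival, so $|\ip{w^\circ}{z_j}|\le1$ on $W$.

\paragraph{The set $W$ is close to a low-dimensional space.}
Let $n_j=\max\{1,\ip{w^\circ}{z_j}\}$ and $u_j=z_j/n_j$, so that $u_j=z_j$ on $W$. Define
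\[
\Sigma=\frac1\ell\sum_j u_ju_j^\top,
\qquad
Q=\frac{\gamma^2}{\delta^2}\,\mathrm{Id}+\frac{\Sigma}{\delta^3\rho}.
\]
We claim that
\begin{equation}
\ip{v}{u_i}^2\le4\,v^\top Qv\qquad\text{for all }v\text{ and }i.
\label{eq:lev}
\end{equation}
By scaling, it is enough to show that $\ip{v}{u_i}=-2$ implies $v^\top Qv\ge1$. This is clear if $\|v\|>\delta/\gamma$. Otherwise $w'=(1-\delta)w^\circ+v$ lies in $\FF$, and $\ip{w'}{z_i}\le n_i-2n_i\le-\eps$. So $w'$ is a rival, and at least $\rho\ell$ indices have $\ip{w'}{z_j}<\eps$. At least $\delta\rho\ell$ of them also have $\ip{w^\circ}{z_j}\ge\eps+2\delta$. For each of these,
\[
-\ip{v}{z_j}>(1-\delta)\ip{w^\circ}{z_j}-\eps\ge\delta n_j .
\]
The last step uses $\ip{w^\circ}{z_j}\in[\eps+2\delta,1]$ when $n_j=1$, and $1-\delta-\eps\ge\delta$ when $n_j>1$. Hence $v^\top\Sigma v\ge\delta^3\rho$, which proves (\ref{eq:lev}).

Taking $v=Q^{-1}u_i$ gives $u_i^\top Q^{-1}u_i\le4$ for all $i$, and so $\operatorname{tr}(Q^{-1}\Sigma)\le4$. Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\delta\rho\gamma^2$. Each such eigenvalue contributes at least $\delta^3\rho/2$ to the trace. On $V^\perp$, the eigenvalues of $Q$ are at most $2\gamma^2/\delta^2$. Writing $P$ for the orthogonal projection onto $V^\perp$, we obtain
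\begin{equation}
\dim V\le\frac{8}{\delta^3\rho},
\qquad
\|Pz_j\|\le\frac{\sqrt8\,\gamma}{\delta}\le\frac R2\quad\text{for }j\in W.
\label{eq:dim}
\end{equation}

\paragraph{A small basis inside $W$.}
We use a variant of the maximum-volume construction of barycentric spanners \cite{AK08}. Choose $I\subseteq W$ to maximize $\operatorname{vol}(I)/R^{|I|}$. Here $\operatorname{vol}(I)$ is the volume of the parallelepiped spanned by $(z_i)_{i\in I}$, and $\operatorname{vol}(\emptyset)=1$. The chosen vectors are linearly independent. For every $j$, write
\[
z_j=\sum_{i\in I}c_{ji}z_i+r_j,
\]
with $r_j$ orthogonal to their span. Let $H$ be the set of $j$ for which $\|r_j\|\le R$ and all $|c_{ji}|\le1$.

Adding $j$ to $I$ multiplies the volume by $\|r_j\|$, and exchanging $i$ for $j$ multiplies it by at least $|c_{ji}|$. By maximality, $W\subseteq H$. Removing an element cannot increase the objective either, so each $z_i$, $i\in I$, is at distance at least $R$ from the span of the others. The dual basis $(v_i)_{i\in I}$ of their span therefore has $\|v_i\|\le1/R$.

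Consider the matrix $B=(\ip{v_i}{Pz_j})_{i,j\in I}$. The matrix $\mathrm{Id}-B$ has rank at most $\dim V$, so at least $|I|-\dim V$ singular values of $B$ are at least $1$. By (\ref{eq:dim}), the sum of the singular values of $B$ is at most
\[
\Big(\sum_{i\in I}\|v_i\|^2\Big)^{1/2}\Big(\sum_{j\in I}\|Pz_j\|^2\Big)^{1/2}\le\frac{|I|}{2}.
\]
Thus $|I|\le2\dim V\le r:=16/(\delta^3\rho)$.

\paragraph{A short description of $w^\circ$ on $H$.}
For $i\in I$, let $b_i$ be a multiple of $\delta/\ell$ nearest to $\ip{w^\circ}{z_i}\in[-1,1]$. The residuals are handled by the perceptron argument. Start with $\widetilde w=0$. While some $j\in H$ has $|\ip{w^\circ-\widetilde w}{r_j}|>\delta/2$, add $\pm\delta r_j/(2R^2)$ to $\widetilde w$, with the sign of that inner product. Each step decreases $\|w^\circ-\widetilde w\|^2$ by at least $\delta^2/(4R^2)$. There are therefore at most $4R^2/(\delta\gamma)^2=144/\delta^4$ steps. At the end, for every $j\in H$, the number
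\[
f_j=\sum_{i\in I}c_{ji}b_i+\ip{\widetilde w}{r_j}
\]
is within $\delta$ of $\ip{w^\circ}{z_j}$.

Let $W'=\{j\in H:f_j\le\eps+3\delta\}$. It contains $W$, so it has the required size. On $W'$ we have $\ip{w^\circ}{z_j}\le\eps+4\delta<1\le\ip{w^\ast}{z_j}$. Since $w^\circ$ lies between $w^\ast$ and $w$, also $\ip{w}{z_j}\le\eps+4\delta$ on $W'$.

Finally, $W'$ is determined by $I$, the numbers $b_i$, and the sequence of signed indices used to build $\widetilde w$. The number of possibilities is at most
\[
(\ell+1)^{r}\,(2\ell/\delta+3)^{r}\,(2\ell+1)^{144/\delta^4}.
\]
Let $\WW$ consist of the sets $W'$ obtained from all rivals. \qed

\section{Proof for optimality of the radius (Theorem~\ref{thm:hard})}
\label{app:hard}

We use two results on $q$-uniform hypergraphs with $m$ vertices. A set of vertices is \emph{independent} if it contains no edge. Call a hypergraph a \emph{no-instance} if every independent set has at most $\tau m$ vertices. For every fixed $\tau>0$:
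\begin{itemize}
\item (Bansal and Khot \cite{BK10}.) For $q\ge2$, under the Unique Games Conjecture, it is NP-hard to distinguish no-instances from hypergraphs that have disjoint vertex sets $V_1,\ldots,V_q$, each of size at least $(1-\tau)m/q$ and each meeting every edge at most once.
\item (Dinur, Guruswami, Khot and Regev \cite{DGKR05}.) For $q\ge3$, it is NP-hard to distinguish no-instances from hypergraphs with a vertex cover of size at most $(1/(q-1)+\tau)m$.
\end{itemize}
In both cases a yes-instance has a set $C$ of at most $(\theta+\tau)m$ vertices that meets every edge at least $p$ times. In the first case, any $1\le p<q$ works with $\theta=p/q$: take the complement of $V_1\cup\cdots\cup V_{q-p}$. In the second, $p=1$ and $\theta=1/(q-1)$.

Let $G^+$ and $G^-$ be two instances, on disjoint vertex sets $V^+$ and $V^-$. Suppose that $G^\sigma$ is a yes-instance and $G^{-\sigma}$ is a no-instance, for an unknown sign $\sigma$. By taking disjoint copies, we may assume that both have $m$ vertices, with $m$ as large as we like. We show that a decoder reveals $\sigma$. This implies $\mathrm{P}=\mathrm{NP}$ by Selman's argument \cite{Sel79}. Given a formula, fix one variable in both ways, reduce the two formulas to hypergraphs, and keep the formula that the (clocked) decoder selects. Satisfiability is preserved, so repeating this finds a satisfying assignment if one exists.

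\paragraph{The data set.}
Fix $p$, $q$ and a rational $A\in(1,2]$ such that $c:=pA/(2q)>\kappa$. Note that $c<1$. Then take a rational $\tau>0$ sufficiently small in terms of $\eps,p,q,A$.

A classifier has real variables $a^+$, $a^-$, and $g_v$ for $v\in V^+\cup V^-$. Write $u=a^++a^-$ and $\nu=\tau/(m+1)$. Let $\FF$ be given by
\[
u^2+\nu^2\Big((a^+-a^-)^2+\sum_v g_v^2\Big)\le(1+\tau)^2.
\]
We describe each example by the linear form $\ip{w}{z}$. In the coordinates $(u,\nu(a^+-a^-),\nu g)$, the set $\FF$ is a ball, and the forms below have coefficient vectors of norm polynomial in $m$. A common rescaling thus gives an instance of our problem with $1/\gamma$ polynomial in $m$. The data set $\DH$ consists of the following examples, all labeled $+1$.
\begin{itemize}
\item \emph{Guards:} $3m$ copies of $u+2h/\tau$ for each of the following forms $h$ and each sign $\pi$: the form $a^\pi$; the forms $a^\pi-g_v$ for $v\in V^\pi$; and the forms $\sum_{v\in e}g_v-pa^\pi$ for the edges $e$ of $G^\pi$.
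\item \emph{Votes:} one copy of $u-Ag_v$ for each vertex $v$.
\item \emph{Target:} one copy of $a^+-a^-$.
\end{itemize}
The budget is $k=\lceil(\theta+\tau)m\rceil+1$. Nothing so far depends on $\sigma$.

Enlarge the set $C\subseteq V^\sigma$ to size $k-1$. Let $w^\ast$ have $a^\sigma=1$, $a^{-\sigma}=0$, and $g$ equal to the indicator of $C$. Then $w^\ast\in\FF$. It gives every guard a value of at least $1$, and gives the target the value $\sigma$. The votes outside $C$ have value $1$, and those in $C$ have value $1-A$.

In the clean data set $\DB$, the target has label $\sigma$. For part (b) we take $A=2$ and flip the labels of the votes in $C$. In all other cases we replace the votes in $C$ by further copies of the target with label $\sigma$, so that there are $k$ copies in all. In every case $w^\ast$ separates $\DB$, and $\DB$ differs from $\DH$ in at most $k$ examples. If $A=2$, let $\DB_0$ consist of the guards, the votes of $V^{-\sigma}$ and the copies of the target. For part (c) we take $A<1+\eps$ and $\DB_0=\DB$.

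\paragraph{The distance.}
Let $w$ be a rival for $\DB_0$. If some guard is below $\eps$, then $3m$ examples are. So assume that no guard is. Since $u\le1+\tau\le2$, each of the forms $h$ is then at least $-\tau$. We first show that
\begin{equation}
\sigma(a^+-a^-)=u-2a^{-\sigma}\le-\eps+2\tau.
\label{eq:target}
\end{equation}
Some example of $\DB_0$ has value at most $-\eps$. If it is the target, (\ref{eq:target}) is immediate. If $A=2$ and it is the vote of some $v\in V^{-\sigma}$, then $u-2a^{-\sigma}\le u-2g_v+2\tau\le-\eps+2\tau$. If $A<1+\eps$, it cannot be a vote. Indeed, for $v\in V^\pi$ we have $g_v\le a^\pi+\tau\le u+2\tau$, so for small $\tau$
\[
u-Ag_v\ge-(A-1)(1+\tau)-4\tau>-\eps .
\]
This proves (\ref{eq:target}). For $\tau<\eps$, it follows that all copies of the target are below $\eps$.

Next, suppose that all votes in some edge $e$ of $G^{-\sigma}$ were at least $\eps$. By the guard of $e$ and (\ref{eq:target}),
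\[
q(u-\eps)\ \ge\ A\sum_{v\in e}g_v\ \ge\ A(pa^{-\sigma}-\tau)\ \ge\ \frac{Ap}{2}(u+\eps)-A(p+1)\tau .
\]
Hence $u-\eps\ge c(u+\eps)-2\tau$. With $u\le1+\tau$ and $c<1$, this gives $(c-\kappa)(1+\eps)\le3\tau$, which is false for small $\tau$. So the vertices of $V^{-\sigma}$ whose votes are at least $\eps$ form an independent set, and at least $(1-\tau)m$ votes are below $\eps$. We conclude that
\[
\Delta_\eps(\DB_0)\ge(1-\tau)m\ \text{ in part (b)},
\qquad
\Delta_\eps(\DB_0)\ge k+(1-\tau)m\ \text{ otherwise}.
\]

\paragraph{The parameters.}
For small $\tau$ and large $m$, an $\alpha$-decoder must therefore label the target with $\sigma$, provided that $\alpha>\theta$ in part (b) and $\alpha>\theta/(1+\theta)$ otherwise. No $\alpha$-decoder exists at all for $\alpha\ge1/2$, as $2k$ copies of a single point show. So we may assume that $\alpha<1/2$.

For (a) and (b), take $A=2$ and $\theta=p/q$ slightly above $\kappa$. The thresholds are $\kappa/(1+\kappa)=(1-\eps)/2$ and $\kappa$, respectively.

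For (c), take $A$ slightly below $1+\eps$ and $\theta=p/q$ slightly above $2\kappa/A$. Then $\theta/(1+\theta)$ approaches $2(1-\eps)/(3+\eps^2)$. This is below $1/2$, so $p<q$ is possible.

For the last claim, $\alpha<1/2$ forces $\eps>1/2$. Use the second hardness result with $A=2$ and $q=\lceil1/\kappa\rceil-1\ge3$. Then $c=1/q>\kappa$, and $\theta/(1+\theta)=1/q\le\kappa/(1-\kappa)=(1-\eps)/(2\eps)$. \qed

\end{document}
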